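# Characterizing the Contrastive Losses That Learn Linearly Separable Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representations are usually evaluated with a linear classifier. The main explanation for why this works, the augmentation graph theory, is tied to a single objective, the spectral contrastive loss. In this paper, we determine which other losses have such a guarantee. We consider unit-norm embeddings and smooth pairwise losses, with a convex penalty $\varphi$ on the similarity of positive pairs and a strongly convex penalty $\psi$ on that of negative pairs. We prove that the minimizer linearly separates the connected components of every augmentation graph if and only if $\psi'(z)\le\psi''(0)z$ on $[-1,1]$. This condition admits an infinite-dimensional family of new losses. Among even penalties and among positive definite kernels, however, it admits only the quadratic one. Under the condition, the linear probe error is at most $\alpha^{\Omega(\sqrt\gamma)}$ up to a prefactor, where $\alpha$ is the probability that a positive pair crosses classes and $\gamma$ is the spectral gap within classes. We also show that the exponent has the right order for the normalized spectral loss. Normalization therefore destroys the known guarantee, which is linear in $\alpha$.

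## 1 Introduction

Contrastive learning has become a standard way to learn representations without labels (van den Oord et al., 2018; Chen et al., 2020; Zhai et al., 2023). An encoder is trained to bring two views of the same input together and to push unrelated inputs apart. Although the objective never refers to classes, a linear classifier on the resulting features is often accurate.

A line of theoretical work has sought to explain this. Arora et al. (2019) gave guarantees when the two views are independent given the class. HaoChen et al. (2021) removed this assumption by introducing the augmentation graph. They showed that minimizers of the spectral contrastive loss have small linear probe error whenever the classes are well connected internally and weakly connected to each other. Their proof identifies the minimizer with the leading eigenvectors of the graph, which requires a quadratic loss and unnormalized embeddings. Parulekar et al. (2023) stressed that this analysis does not extend to the losses used in practice. Results for those losses restrict the function class (Parulekar et al., 2023), or involve the alignment or class separation that the encoder happens to reach (Wang et al., 2022; Huang et al., 2023; Zhang et al., 2025). To our knowledge, it has remained open which losses guarantee linear separability from the structure of the graph alone.

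We answer this question for smooth convex pairwise losses on the unit sphere. This family contains the normalized spectral loss, the Gaussian kernel loss (Koromilas et al., 2024) and the sigmoid loss (Zhai et al., 2023). Our contributions are the following.

- We identify a **tangent condition** on the penalty for negative pairs. Under it, the minimizer linearly separates the connected components of every augmentation graph, although it has no closed form.
- We extend this guarantee to approximate minimizers, bounded embedding dimension and graphs with edges between classes. The error scales as $\alpha^{\Omega(\sqrt\gamma)}$, and we prove that the order of the exponent is optimal for the normalized spectral loss.
- We prove the converse. Every loss in the family that violates the condition fails on a graph whose classes are exactly its connected components.
- We show that the failure can be severe. For losses that concentrate on hard negatives, all class means can vanish, and every linear probe then errs on almost half of the data.

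## 2 Problem Setup

This section defines the data model, the losses and the downstream task.

**Augmentation graph.** Let $\mathcal X$ be a finite set of views. A positive pair consists of two conditionally independent and identically distributed views of a random input. Its law is a symmetric matrix $A$, with marginal $w_x=\sum_{x'}A_{xx'}>0$. The set $\mathcal X$ is partitioned into classes $\mathcal X_1,\dots,\mathcal X_C$, of masses $\pi_c\ge\pi_{\min}>0$. We write $\mathbb E_c$, $\mathbb P_c$ and $\mathrm{Var}_c$ for expectation, probability and variance under $w$ conditioned on $\mathcal X_c$.

Let $\alpha$ be the probability that a positive pair lies in two different classes. We say that the graph has **gap** $\gamma\in(0,1]$ if
$$
\frac12\sum_{x,x'\in\mathcal X_c}A_{xx'}\big(g(x)-g(x')\big)^2\ \ge\ \gamma\,\pi_c\,\mathrm{Var}_c(g)\qquad\text{for all }c\text{ and all }g:\mathcal X_c\to\mathbb R. \tag{2.1}
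$$
A graph is **clean** if its classes are its connected components. A clean graph has $\alpha=0$ and some positive gap.

**Losses.** An embedding $f$ maps $\mathcal X$ to the unit sphere of $\mathbb R^d$. Its Gram matrix is $Z_{xx'}=\langle f(x),f(x')\rangle$, and its population loss is
$$
L(f)=\sum_{x,x'}A_{xx'}\,\varphi(Z_{xx'})+\sum_{x,x'}w_xw_{x'}\,\psi(Z_{xx'}). \tag{2.2}
$$

**Definition 2.1.** The loss is *admissible* if $\varphi,\psi\in C^2[-1,1]$ satisfy $\varphi'<0$, $\varphi''\ge0$, $\psi''>0$ and $\psi'(0)\ge0$. We write $b=\psi''(0)$, and fix $B\ge1$ such that $-\varphi'$ and $\psi''$ take values in $[1/B,B]$.

Thus positive pairs attract, and negative pairs repel whenever their similarity is positive. The *normalized spectral loss* is the case $\varphi(z)=-2z$, $\psi(z)=z^2$.

Let $\varepsilon(f)$ be the excess of $L(f)$ over the minimum loss among embeddings of all dimensions. We call $f$ **optimal** if $\varepsilon(f)=0$. The optimal embedding is unique up to a linear isometry (Lemma B.1). If it spans $r$ dimensions, then for every $d\ge r$ the minimizers in $\mathbb R^d$ are exactly its isometric copies.

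**Definition 2.2.** A *linear probe* predicts the smallest index $c$ that maximizes $\langle\theta_c,f(x)\rangle+\theta_{c,0}$. We denote by $\mathrm{Err}(f)$ the smallest error probability of a linear probe under $x\sim w$.

Our upper bounds use no intercepts, while our lower bounds allow them.

## 3 Main Results

We first give the guarantees. They hold under the **tangent condition**
$$
\psi'(z)\le\psi''(0)\,z\qquad\text{for all }z\in[-1,1]. \tag{T}
$$
For an admissible loss, (T) says that the repulsive force $\psi'$ vanishes at zero and never rises above its tangent there.

**Theorem 3.1.** *Suppose that the loss is admissible and satisfies (T), and that the graph has gap $\gamma$. Then the following hold.*

1. *If $\alpha=0$, the optimal embedding places the classes in mutually orthogonal subspaces. For each $c$, a leading eigenvector of $\mathbb E_c[ff^\top]$ has positive inner product with every point of class $c$. In particular, $\mathrm{Err}(f)=0$.*
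2. *Every embedding $f$ satisfies*
$$
\mathrm{Err}(f)\le\frac{16B^3}{\gamma}\left(\frac{\varepsilon(f)+2B\alpha}{\pi_{\min}}\right)^{\sqrt\gamma/(11B)}.
$$
3. *If $f$ minimizes the loss in dimension $d$, then $\varepsilon(f)\le9B/\sqrt d$. If also $d\ge|\mathcal X|$, then $\varepsilon(f)=0$.*

The first statement describes the classifier: it consists of the leading principal direction of each class. The other two show that the guarantee is stable, with constants that do not depend on the number of views.

For the spectral loss without normalization, the error is $O(\alpha/\gamma)$ (HaoChen et al., 2021; Saunshi et al., 2022). The next theorem shows that this rate is false on the sphere.

**Theorem 3.2.** *There are absolute constants $\gamma_0,c_1,c_2>0$ with the following property. For every $\gamma\in(0,\gamma_0]$, there are graphs with three classes, gap $\gamma$, $\pi_{\min}\ge c_1$ and arbitrarily small $\alpha>0$, on which every minimizer of the normalized spectral loss in any dimension $d\ge5$ satisfies*
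$$
\mathrm{Err}(f)\ge\alpha^{c_2\sqrt\gamma}.
$$

The proof of Theorem 3.1 has three steps.

**Step 1.** We remove the edges between classes. Under (T), the quantity $bz-\psi'(z)$ is nonnegative, so it acts in the optimality conditions like an additional set of edges. The Perron–Frobenius theorem then gives each point a positive margin $u(x)$ (Lemma C.1).

**Step 2.** The same conditions show that the average of $u$ over the neighbors of $x$ is at most a constant times $u(x)$. Together with the gap, this bounds a negative moment of $u$ of order $\sqrt\gamma$. Hence few points have small margin (Lemmas C.2 and C.3).

**Step 3.** By strong convexity, an approximate minimizer on the original graph has nearly the same Gram matrix. Most points with a large margin therefore remain correctly classified.

## 4 Losses That Violate the Tangent Condition

We now show that (T) cannot be weakened. If it fails, then either $\psi'$ rises above its tangent at zero, or $\psi'(0)>0$.

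**Theorem 4.1.** *Suppose that the loss is admissible.*

1. *If $\psi'(z)>\psi'(0)+\psi''(0)z$ for some $z\in[-1,1]$, then for every sufficiently large $C$ there is a clean graph with $C$ classes of equal mass such that, in the optimal embedding, the convex hull of every class contains the origin.*
2. *If $\psi'(0)>0$, then there is a clean graph with three classes whose optimal embedding maps two of the classes to the same point.*

*In both cases the optimal embedding has $\mathrm{Err}(f)>0$.*

The second case is a form of minority collapse (Fang et al., 2021). The first needs no imbalance. Its construction uses points at which the repulsion exceeds its linear approximation. They push lighter points of their own class onto the equator, and these lighter points average to zero.

Theorems 3.1 and 4.1 combine into the following characterization.

**Corollary 4.2.** *An admissible loss has $\mathrm{Err}(f)=0$ for the optimal embedding of every clean graph if and only if it satisfies (T). If $\psi$ is even, or is a power series with nonnegative coefficients, this happens if and only if $\psi(z)=\psi(0)+bz^2/2$.*

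*Proof.* The first claim follows from the two theorems. For the second, assume (T). If $\psi$ is even, then $\psi'(z)-bz$ is odd and nonpositive, so it vanishes. If $\psi=\sum_na_nz^n$ with $a_n\ge0$, then $a_1+\sum_{n\ge3}na_nz^{n-1}\le0$ on $(0,1)$, so these coefficients vanish. Conversely, the quadratic penalty satisfies (T). ∎

Power series with nonnegative coefficients are the kernels that are positive definite on spheres of every dimension (Schoenberg, 1942). The penalty $\varphi$ plays no role in the characterization. Some examples follow.

| Penalty $\psi(z)$ | Separates every clean graph? |
|---|---|
| $z^2$ | Yes |
| $z^2-cz^3$ with $0<c<1/3$, or $e^{-z}+z$ | Yes |
| $z^2+cz^3$ or $z^2+cz^4$ with $0<c<1/3$ | No, even for balanced classes |
| Gaussian kernel $e^{z/\tau}$, any $\tau>0$ | No, even for balanced classes |
| Sigmoid penalty $\log(1+e^{z/\tau-c})$, any $\tau,c>0$ | No, even for balanced classes |

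## 5 Beyond Small Errors

The errors in Theorem 4.1 may have small probability. When the violation of (T) is large, the failure can affect every class in full.

**Theorem 5.1.** *Suppose that the loss is admissible, that $\psi'$ is convex, and that $\psi'(1/2)-\psi'(0)\ge85\,\psi''(0)$. For every sufficiently large $C$, there is a clean graph with uniform $w$ and $C$ classes, each a rotation-invariant graph on $\mathbb Z_{12}$, whose optimal embedding maps the classes to regular $12$-gons centered at the origin in orthogonal planes. Consequently,*
$$
\mathrm{Err}(f)\ge\frac{C-1}{2C}.
$$
*Moreover, a probe trained by gradient descent on the population cross-entropy from zero initialization has accuracy $1/C$ at every step.*

The hypothesis holds for every positive multiple of $e^{z/\tau}$ with $\tau\le0.07$. The last claim uses an argument that Shi and Cao (2025, Theorem 4.1) gave for attention models: an average over a full circle does not depend on the label, so a readout started at zero stays at chance.

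## 6 Conclusion

One inequality on the repulsive force decides whether an admissible contrastive loss guarantees linear separability. When it holds, the error is bounded by a power of $\alpha$ whose exponent is of order $\sqrt\gamma$. This order is attained by the normalized spectral loss.

Our results concern population losses and minimization over all embeddings. They do not cover the softmax normalization in InfoNCE, which is not pairwise, or the inductive bias of an architecture. We also leave open whether some non-quadratic penalty satisfying (T) has a better exponent than the quadratic one.

## Appendix A. Additional Related Work

**Spectral views of contrastive learning.** Balestriero and LeCun (2022) and Tan et al. (2024) relate contrastive objectives to spectral embedding and clustering. Saunshi et al. (2022) show that the function class matters when augmentations do not overlap. Our counterexamples have connected classes, so they arise from the loss itself.

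**Downstream guarantees.** Wang et al. (2026) bound the downstream behavior of an encoder through a discrepancy term that depends on that encoder. Calder and Lee (2025) study how separability emerges along the training dynamics. Our bound involves only the graph, the loss and the optimization error.

**Proof techniques.** Positive semidefinite matrices that certify a configuration are the stress matrices of rigidity theory (Connelly, 1982). Lemma C.3 is a discrete analogue of the crossover estimate of Moser (1961). Its proof follows the standard route from a Poincaré inequality to exponential moments (Aida and Stroock, 1994).

## Appendix B. Gradient Calculation and Optimality

We regard $L$ as a function of $Z$ on the positive semidefinite matrices with unit diagonal. Its gradient is
$$
G_{xx'}=w_xw_{x'}\psi'(Z_{xx'})+A_{xx'}\varphi'(Z_{xx'}).
$$
The first lemma holds for any symmetric nonnegative $A$ with marginal $w$.

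**Lemma B.1.** *The loss has a unique minimizer. A feasible $Z$ is this minimizer if and only if there is a matrix $S\succeq0$ that agrees with $G$ off the diagonal and satisfies $SZ=0$.*

*Proof.* The feasible set is compact and convex. The loss is strictly convex because $\psi''>0$ and $w>0$. Extend $\varphi$ and $\psi$ to convex $C^1$ functions on $\mathbb R$. The identity matrix is strictly feasible, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. They state that $S=G+\Lambda\succeq0$ and $SZ=0$ for some diagonal $\Lambda$. ∎

For the lower bounds, we choose the embedding first and then recover a graph.

**Lemma B.2.** *Let $f$ be an embedding and $w$ a positive probability vector. Let $S\succeq0$ satisfy $\sum_{x'}S_{xx'}f(x')=0$ for all $x$. Suppose that the slacks*
$$
E_{xx'}=w_xw_{x'}\psi'(Z_{xx'})-S_{xx'}\qquad(x\ne x')
$$
*are nonnegative and satisfy $B\sum_{x'\ne x}E_{xx'}\le w_x/2$. Then $f$ is optimal for an augmentation graph with marginal $w$ and off-diagonal weights $A_{xx'}=E_{xx'}/|\varphi'(Z_{xx'})|$.*

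*Proof.* Put $A_{xx}=w_x-\sum_{x'\ne x}A_{xx'}$. By assumption, $A_{xx}\ge\sum_{x'\ne x}A_{xx'}$. For each unordered pair $\{x,x'\}$ of distinct views, create an input of probability $4A_{xx'}$ whose view is uniform on the pair. For each $x$, create an input of probability $A_{xx}-\sum_{x'\ne x}A_{xx'}$ whose only view is $x$. The resulting positive pairs have law $A$, and Lemma B.1 gives optimality. ∎

## Appendix C. Proof of Theorem 3.1

Let $A^\circ$ be obtained from $A$ by deleting the entries between classes and adding the deleted mass of each row to its diagonal entry. Let $L^\circ$ be the corresponding loss, with optimal embedding $f^\circ$ and Gram matrix $Z^\circ$. The graph $A^\circ$ has marginal $w$ and satisfies (2.1), so its classes are connected.

Under (T) we have $\psi'(0)=0$. Hence $|\psi'|\le B$, and $\psi$ has its unique minimum at zero. Setting the entries of $Z^\circ$ between classes to zero preserves feasibility and cannot increase $L^\circ$. By uniqueness, $Z^\circ$ is block diagonal. Let $\lambda_c$ be the largest eigenvalue of $\mathbb E_c[f^\circ f^{\circ\top}]$.

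**Lemma C.1.** *There is a unit eigenvector $m_c$ for $\lambda_c$ such that $u(x):=\langle m_c,f^\circ(x)\rangle>0$ on $\mathcal X_c$.*

*Proof.* Restrict $Z^\circ$, its certificate $S$ and $W=\mathrm{diag}(w)$ to class $c$. Define
$$
K=bW^{1/2}Z^\circ W^{1/2},\qquad \widehat S=W^{-1/2}SW^{-1/2},\qquad H=K-\widehat S.
$$
The matrices $K\ne0$ and $\widehat S$ are positive semidefinite, and $\widehat SK=0$. Therefore $H$ and $K$ have the same leading eigenspace. For $x\ne x'$,
$$
H_{xx'}=\sqrt{w_xw_{x'}}\,\big(bZ^\circ_{xx'}-\psi'(Z^\circ_{xx'})\big)+\frac{A^\circ_{xx'}|\varphi'(Z^\circ_{xx'})|}{\sqrt{w_xw_{x'}}}.
$$
By (T), this is nonnegative, and it is positive on every edge. The class is connected, so the Perron–Frobenius theorem applies to $H$ plus a large multiple of the identity. It gives a positive leading eigenvector, which we write as $W^{1/2}u$.

The nonzero eigenvalues of $K$ are those of $b\pi_c\mathbb E_c[f^\circ f^{\circ\top}]$. The eigenvector equation therefore reads
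$$
\mathbb E_c\big[Z^\circ_{x\,\cdot}\,u\big]=\lambda_cu(x). \tag{C.1}
$$
Thus $u=\langle m_c,f^\circ\rangle$, where $m_c=\lambda_c^{-1}\mathbb E_c[uf^\circ]$ is an eigenvector for $\lambda_c$. Finally, rescale $u$ so that $\|m_c\|=1$. ∎

This proves the first statement of the theorem. Note that $0<u\le1$ and $\mathbb E_cu^2=\lambda_c$. The next two lemmas show that $u$ is rarely small.

**Lemma C.2.** *We have $\lambda_c\ge\gamma/(2B^2)$. Moreover, $\sum_{x'}A^\circ_{xx'}u(x')\le3B^2w_xu(x)$ for every $x\in\mathcal X_c$.*

*Proof.* All sums are over $\mathcal X_c$. Let $\bar f=\mathbb E_cf^\circ$. Moving the block of $Z^\circ$ towards the all-ones matrix is feasible, so $\sum G_{xx'}(1-Z^\circ_{xx'})\ge0$. By (T), $\psi'(z)(1-z)\le bz(1-z)\le bz$. Applying (2.1) to each coordinate of $f^\circ$ gives
$$
b\pi_c^2\|\bar f\|^2\ \ge\ \frac1B\sum A^\circ_{xx'}(1-Z^\circ_{xx'})\ \ge\ \frac{\gamma\pi_c}{B}\big(1-\|\bar f\|^2\big).
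$$
Hence $\lambda_c\ge\|\bar f\|^2\ge\gamma/(B^2+\gamma)\ge\gamma/(2B^2)$.

Write $S=G+\Lambda$. From $(SZ^\circ)_{xx}=0$ we get $\Lambda_{xx}=-\sum_{x'}G_{xx'}Z^\circ_{xx'}\le2Bw_x$. Since $u$ lies in the range of $Z^\circ$, we also have $Su=0$. Using (T), the positivity of $u$ and (C.1),
$$
\frac1B\sum_{x'}A^\circ_{xx'}u(x')\le\Lambda_{xx}u(x)+w_x\sum_{x'}w_{x'}\psi'(Z^\circ_{xx'})u(x')\le(2B+b\pi_c\lambda_c)\,w_xu(x).
$$
Since $b\pi_c\lambda_c\le B$, the second claim follows. ∎

**Lemma C.3.** *Let $p=\sqrt\gamma/(\sqrt{12}\,B)$. For every $s>0$, we have $\mathbb P_c(u\le s)\le8B^2s^p/\gamma$.*

*Proof.* Let $g_\pm=u^{\pm p/2}$. Since $p\le1$, every $r\ge1$ satisfies
$$
1-r^{-p/2}\le r^{p/2}-1\le p(\sqrt r-1)\le p\sqrt r.
$$
In (2.1), orient each edge so that $r=u(x')/u(x)\ge1$. Lemma C.2 then gives
$$
\gamma\pi_c\mathrm{Var}_c(g_\pm)\le p^2\sum_{x,x'\in\mathcal X_c}A^\circ_{xx'}\,g_\pm(x)^2\,\frac{u(x')}{u(x)}\le3B^2p^2\pi_c\,\mathbb E_cg_\pm^2.
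$$
Thus $\mathrm{Var}_c(g_\pm)\le\frac14\mathbb E_cg_\pm^2$ and $(\mathbb E_cg_\pm)^2\ge\frac34\mathbb E_cg_\pm^2$. Bounding the covariance by Cauchy–Schwarz,
$$
1=\mathbb E_c[g_+g_-]\ge\Big(\frac34-\frac14\Big)\sqrt{\mathbb E_cu^p\cdot\mathbb E_cu^{-p}}.
$$
Since $\mathbb E_cu^p\ge\mathbb E_cu^2=\lambda_c$, we obtain $\mathbb E_cu^{-p}\le4/\lambda_c\le8B^2/\gamma$. Markov's inequality completes the proof. ∎

We can now prove the second statement. Let $f$ have Gram matrix $Z$, and put $\varrho=(\varepsilon(f)+2B\alpha)/\pi_{\min}$. Since $L^\circ\le L\le L^\circ+2B\alpha$, we have $L^\circ(Z)-L^\circ(Z^\circ)\le\pi_{\min}\varrho$. The bound $\psi''\ge1/B$ and the optimality of $Z^\circ$ imply
$$
\sum_{x,x'}w_xw_{x'}(Z_{xx'}-Z^\circ_{xx'})^2\le2B\pi_{\min}\varrho. \tag{C.2}
$$
Use the probe $\theta_c=\lambda_c^{-1}\mathbb E_c[uf]$. By (C.1) and the block structure of $Z^\circ$,
$$
\langle\theta_c,f(x)\rangle=u(x)\mathbf 1\{x\in\mathcal X_c\}+e_c(x),\qquad e_c(x)=\lambda_c^{-1}\mathbb E_c\big[(Z-Z^\circ)_{x\,\cdot}\,u\big].
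$$
Cauchy–Schwarz gives $e_c(x)^2\le\lambda_c^{-1}\mathbb E_c[(Z-Z^\circ)_{x\,\cdot}^2]$. By (C.2) and Lemma C.2, $\mathbb E_{x\sim w}\sum_ce_c(x)^2\le4B^3\varrho/\gamma$.

A mistake at $x$ requires $\sum_ce_c(x)^2\ge u(x)^2/2$. Hence, for every $s>0$,
$$
\mathrm{Err}(f)\le\frac{8B^2s^p}{\gamma}+\frac{8B^3\varrho}{\gamma s^2}.
$$
For $0<\varrho\le1$, take $s=\varrho^{1/3}$ and use $\sqrt\gamma/(11B)\le p/3\le1/3$. For $\varrho=0$, let $s\to0$. For $\varrho>1$, the claim is trivial. The third statement is Lemma G.2. ∎

## Appendix D. Proof of Theorem 3.2

We reverse the argument of Lemma C.1. Let $H$ be symmetric with nonnegative off-diagonal entries, and let $K$ be its positive semidefinite part. Assume that $K$ has positive diagonal. Define
$$
T=\operatorname{tr}K,\qquad w_x=\frac{K_{xx}}T,\qquad Z_{xx'}=\frac{K_{xx'}}{\sqrt{K_{xx}K_{x'x'}}},\qquad S=\frac2TW^{1/2}(K-H)W^{1/2}.
$$
Then $S\succeq0$ and $SZ=0$. For the normalized spectral loss, the slacks are $2\sqrt{w_xw_{x'}}H_{xx'}/T$. By Lemma B.2 with $B=2$, the matrix $Z$ is optimal for the graph with transition probabilities
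$$
\frac{A_{xx'}}{w_x}=\frac{H_{xx'}}T\sqrt{\frac{K_{x'x'}}{K_{xx}}}\qquad(x'\ne x), \tag{D.1}
$$
provided that these sum to at most $1/8$ in each row.

**The matrix $H$.** Fix $\kappa\in(0,0.1]$, and let $J$ be sufficiently large in terms of $\kappa$. Implied constants below are absolute. Put $\beta=e^\kappa-1$ and $\eta=2^{-J}$.

Let $\Delta$ be the $J\times J$ tridiagonal matrix with off-diagonal entries $1$ and diagonal $(-1,-2,\dots,-2,-2+e^{-\kappa})$. It is negative semidefinite, since
$$
-g^\top\Delta g=\sum_{j<J}(g_j-g_{j+1})^2+(1-e^{-\kappa})g_J^2.
$$
Class $c\in\{1,2\}$ has vertices $(c,j)$ with $|j|\le J$. They form a center $(c,0)$ and two arms. Let $H_0$ act as $\Delta$ on each arm, indexed by $|j|$, and as zero on the centers. Writing $\delta_x$ for the coordinate vectors, set
$$
v_c=\sqrt6\,\delta_{c,0}+\sqrt{\beta/2}\,(\delta_{c,1}+\delta_{c,-1})+\frac{\eta}{\sqrt2}(\delta_{3-c,J}+\delta_{3-c,-J}),
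$$
$$
o_c=\sqrt{\beta/2}\,(\delta_{c,1}-\delta_{c,-1}),\qquad H=H_0+\sum_{c=1}^2\big(v_cv_c^\top+o_co_c^\top\big).
$$
The contributions between $(c,1)$ and $(c,-1)$ cancel, so all off-diagonal entries are nonnegative. The third class is one additional isolated vertex, whose diagonal entry in $H$ is a large absolute constant $T_0$.

**The positive eigenvalues.** On the first two classes, $H$ has four invariant subspaces. On each, it is a negative semidefinite matrix plus a matrix of rank one, so it has at most one positive eigenvalue.

Two of the subspaces consist of the functions that are supported on one class and odd in $j$. There $H$ equals $\Delta+\beta e_1e_1^\top$, which has the eigenvector $(e^{-\kappa j})_j$ with eigenvalue $2\cosh\kappa-2>0$.

The other two consist of the functions that are even in $j$ and have sign $\pm$ under exchanging the classes. In the natural orthonormal basis $e_0,\dots,e_J$,
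$$
H=(0\oplus\Delta)+v_\pm v_\pm^\top,\qquad v_\pm=\sqrt6\,e_0+\sqrt\beta\,e_1\pm\eta e_J.
$$
The positive eigenvalue $\lambda_\pm$ lies in $[6,\|v_\pm\|^2]\subset[6,7]$. With $R^\pm=(\lambda_\pm I-\Delta)^{-1}$, an eigenvector of norm $\Theta(1)$ is
$$
\xi^\pm_0=\sqrt6/\lambda_\pm,\qquad \xi^\pm_j=\sqrt\beta\,R^\pm_{j1}\pm\eta R^\pm_{jJ}.
$$
The matrix $\Delta+2I$ is nonnegative and tridiagonal, with row sums at most $2$. Expanding $R^\pm$ in its powers gives $0<R^\pm_{ij}\le4^{-|i-j|}$ and $R^\pm_{ii}\ge1/9$. In particular, for large $J$,
$$
\xi^-_0>0>\xi^-_J. \tag{D.2}
$$
Backward induction in the three-term recurrence for the first column of $R^\pm$ also gives $R^\pm_{j1}/R^\pm_{j-1,1}\in[1/9,1/7]$ for $2\le j\le J$.

**The graph.** Let $q_j$ be the diagonal entry of $K$ at $(c,\pm j)$. Then $q_0=\Theta(1)$, and for $j\ge1$,
$$
q_j=a_+(\xi_j^+)^2+a_-(\xi_j^-)^2+a_0e^{-2\kappa j},\qquad a_\pm=\Theta(1),\quad a_0=\Theta(\kappa^3),
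$$
where the coefficients do not depend on $j$. Dropping the terms $\eta R^\pm_{jJ}$ changes $q_j$ by $O(2^{-J})$, which is $o(a_0e^{-2\kappa J})$ as $J\to\infty$. Therefore
$$
q_1=\Theta(\kappa),\qquad \frac1{100}\le\frac{q_j}{q_{j-1}}\le e^{-\kappa}\quad(2\le j\le J),\qquad q_J=\Omega(\kappa^3e^{-2\kappa J}).
$$
By (D.1), each step along an arm towards the center has probability $\Theta(1/T)$. Each step away from it has probability $O(1/T)$. There are only a bounded number of other edges, and they have entries $O(\eta)$ in $H$. Their transition probabilities tend to zero as $J\to\infty$.

Since $T=T_0+\Theta(1)$, a sufficiently large $T_0$ makes the row sums in (D.1) at most $1/8$. All three classes have mass $\Omega(1)$, and $0<\alpha=O(2^{-J})$.

To bound the gap, take a function $g$ on class $c\in\{1,2\}$. Along either arm,
$$
\sqrt{w_j}\,|g_j-g_0|\le\sum_{i=1}^je^{-\kappa(j-i)/2}\sqrt{w_i}\,|g_i-g_{i-1}|.
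$$
Young's convolution inequality gives
$$
\sum_jw_j(g_j-g_0)^2\le O(\kappa^{-2})\sum_jw_j(g_j-g_{j-1})^2.
$$
The edge from $j$ to $j-1$ has weight $\Theta(w_j)$. Summing over the two arms proves (2.1) with $\gamma=c_0\kappa^2$, for an absolute constant $c_0>0$.

**The error.** The optimal embedding has five coordinates, one for each positive eigenvalue. The point $f(1,0)$ and the midpoint of $f(1,J)$ and $f(1,-J)$ lie in the plane of the coordinates belonging to $\xi^+$ and $\xi^-$. By (D.2), the segment between them crosses the $\xi^+$ axis.

The corresponding segment for class 2 is its mirror image in this axis, so the two segments meet. By Lemma G.1, every probe misclassifies one of the six vertices involved. Thus $\mathrm{Err}(f)=\Omega(\kappa^3e^{-2\kappa J})$. Since $4\log2>2$, this exceeds $\alpha^{4\kappa}$ for large $J$. Taking $\kappa=\sqrt{\gamma/c_0}$ proves the theorem. ∎

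## Appendix E. Proof of Theorem 4.1

For $k\ge2$, let $e\in\mathbb R^k$ be a unit vector, and let $v_1,\dots,v_k$ be the unit vertices of a centered regular simplex in $e^\perp$. Their pairwise inner products equal $-\varsigma$, where $\varsigma=1/(k-1)$. The **ring** with parameter $r\in[-1,1]$ consists of the $k$ points $\sqrt{1-r^2}\,e+rv_i$.

### E.1 The force rises above its tangent

Put $\chi=\psi'-\psi'(0)$, and fix $\Gamma>\max|\chi|$. By continuity, there is $z\in(-1,1)\setminus\{0\}$ with $\chi(z)>bz$. Let $t=\sqrt{1-z^2}$, and define
$$
F(r)=\chi(r)+(k-1)\chi(-\varsigma r).
$$
As $k\to\infty$, $F(z)$ tends to $\chi(z)-bz>0$. Fix $k$ such that $F(z)>0$ and $t^2>\varsigma z^2$. For this $k$, we have $F(r)=o(r)$ as $r\to0$.

We first construct one class. Consider finitely many rings, with points $f_x$, heights $t_x=\langle e,f_x\rangle$, and weights $m_x>0$ that are constant on each ring. We call this configuration **certified** if there is a matrix $S\succeq0$, invariant under permutations of $v_1,\dots,v_k$, such that:

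- **(a)** $\sum_yS_{xy}f_y=0$ for every $x$.
- **(b)** $S_{xy}<m_xm_y\,\chi(\langle f_x,f_y\rangle)$ for all $x\ne y$.
- **(c)** On functions that are constant on each ring, the following form is positive definite:
$$
Q(g)=g^\top Sg+2b\Big(\sum_xm_xg_x\Big)^2-b\Big(\sum_xm_xt_xg_x\Big)^2.
$$

The next lemma enlarges a certified configuration.

**Lemma E.1.** *Let $p_1,\dots,p_k$ be a new ring. Suppose that each vector $U_i=\sum_ym_y\chi(\langle p_i,f_y\rangle)f_y$ lies in the interior of the cone generated by a certified configuration. Then adding the ring with any sufficiently small weight $\nu>0$ gives a certified configuration.*

*Proof.* For a small $\lambda>0$, each $U_i+\lambda p_i$ is also interior. It therefore equals $\sum_y\kappa_{iy}f_y$ with all $\kappa_{iy}>0$. Averaging over permutations makes these coefficients invariant. Define
$$
n_i=\delta_{p_i}+\frac1\lambda\sum_y\big(m_y\chi(\langle p_i,f_y\rangle)-\kappa_{iy}\big)\delta_y.
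$$
Each $n_i$ is a linear dependence among the points. Extend $S$ by zeros and add $\sum_{i,j}T_{ij}n_in_j^\top$, where $T_{ii}=\nu\lambda$ and $T_{ij}=-\Gamma\nu^2$ for $i\ne j$. For small $\nu$, the result is positive semidefinite and satisfies (a).

For (b), the entries between old points change by $O(\nu)$. The entry between $p_i$ and an old point $y$ is
$$
\nu\big(m_y\chi(\langle p_i,f_y\rangle)-\kappa_{iy}\big)+O(\nu^2).
$$
The entry between two new points is $-\Gamma\nu^2$. Hence all the required strict inequalities hold for small $\nu$.

For (c), the old block of $Q$ changes by $O(\nu)$. The new off-diagonal entries are $O(\nu)$, and the new diagonal entry is $k\lambda\nu+O(\nu^2)$. The Schur complement is therefore positive for small $\nu$. ∎

**Lemma E.2.** *There is a certified configuration that contains the equatorial ring $v_1,\dots,v_k$.*

*Proof.* We let $\rho\downarrow0$, and set
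$$
h=\sqrt{\rho\,(|F(\rho)|+\rho^2)},\qquad\sigma=h^{3/2}\rho^{1/2}.
$$
Then $|F(\rho)|+\rho^2=o(h)$, $h=o(\rho)$, $h^2=o(\sigma)$ and $\sigma=o(h\rho)$.

*The first two rings.* Take the ring with parameter $\rho$ and weight $1$, and the ring with parameter $z$ and weight $h$. The first ring is a basis of $\mathbb R^k$. In this basis, the $i$-th point of the second ring has coefficients $M_{ij}=O(1/\rho)$, with $\sum_jM_{ij}=t/\sqrt{1-\rho^2}$. Put
$$
n_i=\delta_{2,i}-\sum_jM_{ij}\delta_{1,j},\qquad S=\sigma\sum_in_in_i^\top.
$$
Property (a) holds by construction. Property (b) follows for small $\rho$ from this comparison:

| Pair | $S_{xy}$ | $m_xm_y\chi(\langle f_x,f_y\rangle)$ |
|---|---|---|
| Both in the first ring | $O(\sigma/\rho^2)=o(1)$ | $\chi(1)+o(1)$ |
| One in each ring | $O(\sigma/\rho)=o(h)$ | $h(\chi(t)+o(1))$ |
| Both in the second ring | $0$ | $h^2\chi(t^2-\varsigma z^2)>0$ |

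For (c), let $g$ take the values $g_1,g_2$ on the two rings. In the coordinates $g_1$ and $g_2-tg_1/\sqrt{1-\rho^2}$, the matrix of $Q$ is
$$
\begin{pmatrix}bk^2+o(1)&O(h)\\O(h)&k\sigma+O(h^2)\end{pmatrix}.
$$
It is positive definite because $h^2=o(\sigma)$.

*The last two rings.* Consider a new ring with parameter $r'>0$ and height $t'$. By symmetry, $U_i=U^ee+U^vv_i$. An existing ring with parameter $r$, height $\tilde t$ and weight $m$ contributes
$$
m\tilde t\,\big[\chi(\tilde tt'+rr')+(k-1)\chi(\tilde tt'-\varsigma rr')\big]\quad\text{to }U^e,
$$
$$
mr\,\big[\chi(\tilde tt'+rr')-\chi(\tilde tt'-\varsigma rr')\big]\ge0\quad\text{to }U^v.
$$
If $0<r<1$, then $e$ is interior to the cone of that ring. So is $U_i$, provided that $U^e>0$ and $U^v/U^e<r/\tilde t$.

Fix $r_3\in(0,1)$, independently of $\rho$, whose height $t_3$ satisfies $r_3/t_3>3\Gamma/(tF(z))$. For the ring with parameter $r_3$,
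$$
U^e=k\chi(t_3)+o(1),\qquad U^v=O(\rho^2+h)=o(\rho).
$$
Thus $U_i$ is interior to the cone of the first ring. By Lemma E.1, we can add this third ring with a weight that is $o(h)$.

For the equatorial ring, we then have
$$
U^e=h\big(tF(z)+o(1)\big),\qquad U^v\le h\big(2\Gamma+o(1)\big).
$$
Thus $U_i$ is interior to the cone of the third ring, and Lemma E.1 applies again. ∎

We now assemble the graph. Fix the configuration of Lemma E.2. Rescale $m$ to sum to one, and rescale $S$ by the square of the same factor.

Put $s=0$ if $\psi'(0)=0$, and $s=1/(C-1)$ otherwise. Choose unit vectors $\mu_1,\dots,\mu_C$ with pairwise inner products $-s$. Class $c$ is a copy of the configuration with weights $m_x/C$. In this copy, $e$ is replaced by $\mu_c$, and $e^\perp$ by a subspace orthogonal to all the others and to all $\mu_{c'}$. Define
$$
N_{xy}=m_xm_y\,\psi'(-st_xt_y),\qquad \mathbf S=C^{-2}\big(I_C\otimes S+\mathbf 1\mathbf 1^\top\otimes N\big).
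$$
We check the hypotheses of Lemma B.2 for $\mathbf S$.

If $\psi'(0)=0$, then $N=0$, so $\mathbf S$ is positive semidefinite and annihilates the embedding. Suppose instead that $\psi'(0)>0$. Then $\mathbf S$ still annihilates the embedding, because $\sum_c\mu_c=0$, $\sum_iv_i=0$, and $N_{xy}$ depends only on the rings of $x$ and $y$.

To show that $\mathbf S\succeq0$ in this case, it suffices to show that $S+CN\succeq0$. Both matrices preserve the space of functions that are constant on rings, and $N$ vanishes on its orthogonal complement. On that space, as $C\to\infty$,
$$
g^\top(S+CN)g=g^\top Sg+C\psi'(0)\Big(\sum m_xg_x\Big)^2-b\Big(\sum m_xt_xg_x\Big)^2+o(1)\|g\|^2.
$$
For large $C$, this is at least $Q(g)-o(1)\|g\|^2$, which is nonnegative by (c).

In both cases, the slacks between classes are zero. The slacks within a class are positive, by (b) and $N_{xy}\le m_xm_y\psi'(0)$. They are $O(C^{-2})$, while the weights are $\Theta(C^{-1})$. Hence Lemma B.2 gives a clean graph for all large $C$.

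The equatorial ring of each class averages to zero. Lemma G.1 now proves the first part. ∎

### E.2 The force is positive at zero

Suppose first that $\psi'$ has a zero $z_0\in[-1,0)$. Let $k=\lfloor1/|z_0|\rfloor+1$, and define $p_0\ge0$ by
$$
p_0^2=\frac{1+(k-1)z_0}{k}.
$$
Then $p_0<|z_0|$, because $k(z_0^2-p_0^2)=(kz_0+1)(z_0-1)>0$.

The first class is a ring of height $p$. Its pairwise inner product is $\zeta=(kp^2-1)/(k-1)$, which equals $z_0$ when $p=p_0$. Choose $p$ slightly larger than $p_0$, so that
$$
\psi'(-p)>0,\qquad0<\psi'(\zeta)\le\frac1{2B}.
$$
If $\psi'$ has no zero, take $k=p=1$ and let the first class be the single point $e$.

Give each point of the first class weight $1$. The other two classes are single vertices $x_2,x_3$, both placed at $-e$ with weight $\nu$. The vector $n=(1,\dots,1,kp/2,kp/2)$ is a linear dependence among the points. Put
$$
S=\lambda nn^\top+\lambda'(\delta_{x_2}-\delta_{x_3})(\delta_{x_2}-\delta_{x_3})^\top,
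$$
where
$$
\lambda=\frac{2\nu\psi'(-p)}{kp},\qquad\lambda'=\frac{kp\,\nu\psi'(-p)}2-\nu^2\psi'(1).
$$
For small $\nu$, both coefficients are positive. The slacks between classes vanish, and those within the first class equal $\psi'(\zeta)-\lambda>0$. Divide the weights by $k+2\nu$ and $S$ by $(k+2\nu)^2$. Lemma B.2 then applies and proves the second part. ∎

## Appendix F. Proof of Theorem 5.1

Let $\chi=\psi'-\psi'(0)$. Convexity gives $\chi(z)\ge bz$, and the hypothesis gives $D:=\chi(1/2)-b/2\ge84.5\,b$. Let $\Pi$ be the cyclic shift on $\mathbb Z_{12}$, and let $Y_{ij}=\cos(\pi(i-j)/6)$ be the Gram matrix of the regular $12$-gon. Define
$$
S=b(Y-6I)+D\,(\Pi+\Pi^\top-\sqrt3\,I)^2.
$$
This circulant matrix vanishes at the frequencies $\pm1$. At any other frequency $\ell$, its eigenvalue is
$$
-6b+D\big(2\cos(\pi\ell/6)-\sqrt3\big)^2\ \ge\ -6b+84.5\,(2-\sqrt3)^2\,b\ >\ 0.
$$
Thus $S\succeq0$ and $SY=0$. Off the diagonal, $S_{ij}-bY_{ij}$ equals $-2\sqrt3D$ at distance one, $D$ at distance two, and zero otherwise. Hence $S_{ij}\le\chi(Y_{ij})$, with strict inequality at distance one.

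Place $C$ copies of the polygon in orthogonal planes, with uniform weights. Set
$$
\mathbf S=(12C)^{-2}\big(I_C\otimes S+\psi'(0)\mathbf 1\mathbf 1^\top\big).
$$
This matrix is positive semidefinite, and it annihilates the embedding because each polygon has mean zero. The slacks vanish between classes. Within classes, they are nonnegative, positive at distance one, and $O(C^{-2})$. Lemma B.2 gives the required graph for large $C$.

Each class consists of six antipodal pairs. By Lemma G.1, at most one class has a pair whose two points are both classified correctly. In each of the other $C-1$ classes, at least half of the points are misclassified.

Finally, the classes are balanced and have mean zero, so the cross-entropy gradient vanishes at the zero probe. Gradient descent therefore keeps a constant prediction, whose accuracy is $1/C$. ∎

## Appendix G. Auxiliary Lemmas

**Lemma G.1.** *Let $U$ and $U'$ be subsets of two different classes. If the convex hulls of $f(U)$ and $f(U')$ meet, then every linear probe misclassifies a point of $U\cup U'$.*

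*Proof.* The decision regions of a probe are disjoint. Each is an intersection of sets defined by strict or weak affine inequalities, so each is convex. ∎

The last lemma is a standard random projection estimate.

**Lemma G.2.** *Under (T), a minimizer in dimension $d$ has $\varepsilon(f)\le9B/\sqrt d$. If $d\ge|\mathcal X|$, it has $\varepsilon(f)=0$.*

*Proof.* Let $f^*$ be optimal. It spans at most $|\mathcal X|$ dimensions, which proves the second claim.

For the first, let $F_x=Pf^*(x)$, where $P$ has $d$ rows and independent $N(0,1/d)$ entries. Each $\langle F_x,F_{x'}\rangle$ has mean $Z^*_{xx'}$ and variance at most $2/d$. Normalizing the two vectors changes their inner product by at most
$$
\big|1-\|F_x\|\|F_{x'}\|\big|\le\big|1-\|F_x\|^2\big|+\big|1-\|F_{x'}\|^2\big|.
$$
Each entry of the Gram matrix thus changes by at most $3\sqrt{2/d}$ in expectation. Both penalties are $B$-Lipschitz, so the expected loss increases by at most $6\sqrt2B/\sqrt d\le9B/\sqrt d$. ∎
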